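# ONE KERNEL, ONE DIMENSION: SHARP UNIFORM APPROXIMATION RATES FOR CONTRACTIVE KERDEQS OF UNRESTRICTED WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gaussian kernel equilibrium model KerDEQ has been described as infinitely wide, because its kernel has an infinite feature expansion. We ask how much of the work of its ReLUs the kernels can actually take over. We allow dense weights, any width and any readout. We count only the number $N$ of kernels (patches) and the number $m$ of neurons that switch between on and off over the input cube $[0,1]^n$. In the contractive regime $\|W\|_2<1$, the worst-case uniform error on $s$-Hölder functions is $\Theta((m+1)^{-3s/(n-N)})$ for $N<n$, and it is zero for $N\ge n$, even with $m=0$. Each kernel therefore removes exactly one input dimension. In $L^p$ with $p<\infty$ and $n\ge2$, one kernel improves the polynomial rate of the linear-kernel model to $2^{-\Theta(m)}$. Finally, if the bound on $W$ is dropped and the hidden problem is minimized globally, one kernel is universal without any switching neuron.

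## 1 INTRODUCTION

Deep equilibrium models (Bai et al., 2019) define their features by a fixed point equation. In optimization induced equilibrium models (OptEqs) (Xie et al., 2021), this equation is the stationarity condition of a hidden optimization problem. With the ReLU $\sigma$, it can be written as
$$z=\sigma(W^\top Wz+Ux+b).\tag{1}$$
KerDEQ (Anonymous) replaces the linear kernel in the hidden problem by a Gaussian kernel. Its authors expand this kernel in a power series and interpret the model as having infinite width. They then split the features into patches with one kernel each, and observe that accuracy depends on the splitting.

These two steps raise a question. If one kernel already provides infinite width, what does a second one add? The usual universality theorems cannot tell, since enough ReLUs approximate everything without any kernel. We separate the two sources of nonlinearity by asking **how many ReLUs a Gaussian kernel can replace**. A neuron that is always on or always off acts linearly, so we allow any number of those and count only the neurons that switch.

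The answer comes from viewing each kernel as a scalar gate. Always-on neurons can turn $N$ gates into arbitrary continuous functions of $N$ coordinates, which leaves $n-N$ coordinates for the ReLUs. Conversely, Gromov's waist inequality forces the gates to be constant on a set as large as an $(n-N)$-dimensional face of the cube. On that set, a model of any width has only $O(m^2)$ effective parameters. Our contributions are as follows:

- For contractive KerDEQs of unrestricted width, we determine the worst-case uniform error up to constants, for every smoothness and every number of patches. With boundedly many switching neurons, these models are universal exactly when there are at least as many patches as input dimensions.
- In $L^p$ with $p<\infty$ and $n\ge 2$, a contractive one-kernel model needs $\Theta(\log(1/\varepsilon))$ switching neurons for worst-case error $\varepsilon$. A contractive OptEq needs $\Theta(\varepsilon^{-n/(3s)})$.
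- Without the norm bound, global minimizers of a one-kernel hidden problem approximate every continuous function uniformly, with no switching neuron.

## 2 RELATED WORKS

### 2.1 Implicit Models

General implicit models contain feedforward networks, through triangular weight matrices (El Ghaoui et al., 2019). Optimization induced models have symmetric couplings, so every neuron also acts back on its inputs. Suppressing this feedback by separating scales is a known device (Xie & Seung, 2003; Fearnley et al., 2024), and we use it too. The analyses of KerDEQ and of the closely related GEQ (Li et al., 2023) treat the kernel expansion, generalization and output stability. We know of no earlier approximation rate or approximation lower bound for these models.

### 2.2 Approximation Theory of Neural Networks

Bit extraction (Bartlett et al., 1998) gives ReLU networks with $P$ weights the optimal rate $P^{-2s/n}$ (Yarotsky, 2018; Yarotsky & Zhevnerchuk, 2020; Siegel, 2023). Rates in terms of width and depth appear in Lu et al. (2021), Shen et al. (2022) and Nagler (2026). We count neurons, so our exponent contains a $3$. This reflects the VC bound $O(\text{weights}\times\text{neurons})$ (Goldberg & Jerrum, 1995; Bartlett et al., 2019). Our baseline case $N=0$ uses these techniques, and the new content is the dependence on $N$. A direct VC argument cannot give that dependence: one kernel already approximates every continuous function of $x_1$, so the VC dimension is infinite.

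Special activations can make networks of fixed size universal (Maiorov & Pinkus, 1999; Yarotsky, 2021; Cheng et al., 2026). Level sets obstruct the universality of narrow networks (Hanin & Sellke, 2017; Johnson, 2019), where uniform and $L^p$ approximation also differ (Park et al., 2021). Our obstruction likewise concerns level sets, but it applies at every width and yields a sharp rate.

## 3 THE EXPRESSIVE POWER OF GAUSSIAN KERNELS

### 3.1 Formulation

Let $\Omega=[0,1]^n$. A KerDEQ with $N\ge1$ patches has residuals $r_i=U_ix+b_i-W_iz$ and hidden problem
$$\min_{z\ge0}\ G(z;x)=\tfrac12\|z\|^2-\tfrac12\sum_{i=1}^Ne^{-\|r_i\|^2}.\tag{2}$$
Its equilibrium, *gates* and output are
$$z=\sigma\Big(\sum_{i=1}^N\beta_iW_i^\top r_i\Big),\qquad \beta_i=e^{-\|r_i\|^2},\qquad f(x)=w_c^\top z+b_c.\tag{3}$$
We have absorbed the patch projection of the original model into $U_i,b_i,W_i$. We have also set the bandwidth $\gamma$ to one, by multiplying $z,U_i,b_i$ by $\sqrt\gamma$. The width and patch sizes are arbitrary, and zero rows can make the patch sizes equal. A model with $N=0$ means the OptEq in Eqn (1), with the same readout.

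Let $W$ be the matrix stacking the $W_i$. A model is *contractive* if $\|W\|_2<1$, as assumed in the original analysis. The Jacobian of $r\mapsto e^{-\|r\|^2}r$ has its eigenvalues in $[-2e^{-3/2},1]$. Hence the fixed point map is $\|W\|_2^2$-Lipschitz in $z$. The equilibrium is therefore unique and depends continuously on the input and the parameters.

A neuron is *switching* if its pre-activation at equilibrium takes both positive and negative values on $\Omega$. Let $\mathcal K_{N,m}$ be the set of outputs of contractive models with $N$ patches and at most $m$ switching neurons.

For $s>0$ put $k_s=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s$ consists of the functions on $\mathbb R^n$ whose partial derivatives of orders $0,\dots,k_s$ are bounded by one, and whose derivatives of order $k_s$ are $(s-k_s)$-Hölder with constant one. Define
$$E_p(N,m)=\sup_{F\in\mathcal H^s}\ \inf_{f\in\mathcal K_{N,m}}\|F-f\|_{L^p(\Omega)}.$$
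Positive constants $c,C$ depend only on $n$ and $s$, and may change from line to line. All proofs are in the Appendix.

### 3.2 One Dimension per Patch

**Theorem 1.** *If $0\le N<n$, then for every $m\ge0$,*
$$c\,(m+1)^{-\frac{3s}{n-N}}\le E_\infty(N,m)\le C\,(m+1)^{-\frac{3s}{n-N}}.$$
*If $N\ge n$, then $\mathcal K_{N,0}$ is dense in $C(\Omega)$.*

The theorem gives patch splitting a precise role. Until $N$ reaches $n$, each additional patch improves the rate, and no number of always-on neurons can make up for a missing patch.

**Remark 1.** *For Lipschitz functions of three variables, uniform error $\varepsilon$ costs on the order of $\varepsilon^{-1}$, $\varepsilon^{-2/3}$ and $\varepsilon^{-1/3}$ switching neurons with zero, one and two kernels respectively. With three kernels it costs none.*

### 3.3 Towards Exponential Accuracy on Average

The lower bound in Theorem 1 is witnessed on one level set of the gates, which may have measure zero. For average error, one kernel helps much more.

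**Theorem 2.** *Let $n\ge2$ and $1\le p<\infty$. For every $m\ge0$,*
$$c\,(m+1)^{-3s/n}\le E_p(0,m)\le C\,(m+1)^{-3s/n},\qquad 2^{-C(m+1)}\le E_p(1,m)\le C\,2^{-cm}.$$
*The exponential lower bound holds already for the fixed target $x_1^3+x_2^4$.*

Thus the original one-kernel model has an exponential advantage over OptEqs in the number of switching neurons. It still needs unboundedly many of them, even for a quartic polynomial.

### 3.4 Beyond Contraction

The hidden problem makes sense for all weights, and without contraction the limitation disappears.

**Theorem 3.** *Let $F\in C(\Omega)$ and $\varepsilon>0$. There is a one-patch model, with a diagonal $W$ of unrestricted norm, with the following property. For every $x\in\Omega$, every global minimizer $z$ of Eqn (2) has strictly positive coordinates and satisfies $|w_c^\top z+b_c-F(x)|\le\varepsilon$.*

Here the gate can jump, so one scalar can label many small regions of the cube. The theorem concerns global minimizers, and we do not claim that fixed point iteration finds them.

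## 4 CONCLUSIONS

For uniform approximation by contractive KerDEQs of unrestricted width, a Gaussian kernel is worth exactly one input dimension. These are results about representation. The constructions use dense matrices, and we do not bound the number of always-on neurons or the readout weights. The lower bounds apply to convolutional weights as well. For $2\le N<n$, the exponential $L^p$ upper bound persists after adding zero patches, but we have not proved a matching lower bound.

## REFERENCES

Anonymous. KerDEQ: Optimization induced deep equilibrium models via Gaussian kernel. Manuscript under double-blind review.

S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

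S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

Z. Cheng, L.-L. Wang, and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.

L. El Ghaoui, F. Gu, B. Travacca, and A. Askari. Implicit deep learning. arXiv:1908.06315, 2019.

J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.

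B. Klartag. Convex geometry and waist inequalities. *GAFA*, 2017.

M. Li, Y. Wang, and Z. Lin. GEQ: Gaussian kernel inspired equilibrium models. *NeurIPS*, 2023.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.

V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.

T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

S. Park, C. Yun, J. Lee, and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.

S. Ray and D. Ren. On the upper bound of the number of modes of a multivariate normal mixture. *J. Multivariate Anal.*, 2012.

Z. Shen, H. Yang, and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 2022.

J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 2023.

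Xiaohui Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 2003.

Xingyu Xie et al. Optimization induced equilibrium networks. arXiv:2105.13228, 2021.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.

D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.

## A PROOF OF THE LOWER BOUND IN THEOREM 1

We use two published tools.

**Fact 1** (Gromov, 2003; Klartag, 2017, Theorem 1.1). *Let $1\le N\le n$ and let $g:\mathbb R^n\to\mathbb R^N$ be continuous. Some $\tau$ satisfies $\gamma_n(g^{-1}(\tau)+hB^n)\ge\gamma_N(hB^N)$ for all $h>0$. Here $\gamma_n$ is the standard Gaussian measure and $B^n$ is the unit ball.*

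**Fact 2.** *Take $S$ polynomials of degree at most $D$ in $(\theta,w)\in\mathbb R^L\times\mathbb R^k$. Let $\Sigma(\theta)$ be the set of their sign vectors as $w$ varies. Then $\Sigma(\theta)$ takes at most $(2SD)^{C_kL}$ values, where $C_k$ depends only on $k$.*

Fact 2 combines two results in Basu et al. (2006, Chapters 5, 7 and 11). One projection step of cylindrical algebraic decomposition produces $O(S^2D^3)$ polynomials of degree at most $2D^2$. After $k$ steps we have $S'$ polynomials in $\theta$ of degree at most $D'$, and $\Sigma$ is constant on each connected component of each of their sign conditions. There are at most $(O(S'D'))^L$ such components.

Since $\mathcal K_{N,0}\subset\mathcal K_{N,1}$, we may assume $m\ge1$. A *fiber* is a nonempty set $X=\{x\in\Omega:\beta(x)=\tau\}$. For $N=0$, the only fiber is $\Omega$.

Let $\theta=(H,a,\ell,Q_1,\dots,Q_N)$ consist of a positive definite $m\times m$ matrix, an affine map $\mathbb R^n\to\mathbb R^m$, an affine function on $\mathbb R^{n+m}$, and $N$ polynomials of degree at most two on $\mathbb R^{n+m}$. It has at most $Cm^2$ entries. Put
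$$v(x)=\arg\min_{v\ge0}\ \tfrac12v^\top Hv-a(x)^\top v,$$
$$\Gamma_\theta=\{(x,\ell(x,v(x))):x\in\Omega,\ Q_i(x,v(x))=0\text{ for all }i\}.$$

**Lemma 1.** *For $f\in\mathcal K_{N,m}$, the graph of $f$ over any fiber of its model equals $\Gamma_\theta$ for some $\theta$.*

*Proof.* The pre-activation of a non-switching neuron is nonnegative throughout $\Omega$ or nonpositive throughout $\Omega$. Replace its activation by the identity or by zero, respectively. The activation becomes the projection $\Pi$ onto a product of copies of $\mathbb R_+$, $\mathbb R$ and $\{0\}$. The modified map is still a contraction, and its fixed point is still $z(x)$ for $x\in\Omega$.

Now freeze the gates at $\tau$. The equation becomes $z=\Pi(z-Mz+g(x))$, where
$$M=I+\sum_i\tau_iW_i^\top W_i,\qquad g(x)=\sum_i\tau_iW_i^\top(U_ix+b_i).$$
For $N=0$, take $M=I-W^\top W$ and $g=Ux+b$. In both cases $M\succ0$. So the frozen equation has a unique solution $\zeta(x)$, the minimizer of $\frac12z^\top Mz-g(x)^\top z$ over the product set.

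If $x\in X$, then $z(x)=\zeta(x)$, and so
$$\|U_ix+b_i-W_i\zeta(x)\|^2=-\log\tau_i\quad\text{for all }i.\tag{4}$$
Conversely, if $x\in\Omega$ satisfies Eqn (4), then $\zeta(x)$ is a fixed point of the modified contraction. Hence $\zeta(x)=z(x)$ and $x\in X$.

Minimizing over the unconstrained coordinates makes them affine in $x$ and the switching coordinates $v$. The remaining problem in $v$ has a positive definite Schur complement $H$. The readout becomes affine in $(x,v)$, and Eqn (4) becomes quadratic. Pad $v$ with dummy coordinates if there are fewer than $m$. ∎

**Lemma 2.** *Fix $B$ closed axis-parallel boxes in $\mathbb R^{n+1}$. As $\theta$ varies, the family of boxes that meet $\Gamma_\theta$ takes at most $\exp(Cm^2(m+\log B))$ values.*

*Proof.* For $T\subset\{1,\dots,m\}$, let $v^T$ equal $H_{TT}^{-1}a_T(x)$ on $T$ and zero elsewhere. By the KKT conditions, $(x,y)\in\Gamma_\theta$ exactly when $x\in\Omega$ and some $T$ satisfies
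$$v^T\ge0,\qquad Hv^T\ge a(x),\qquad Q_i(x,v^T)=0\ \text{ for all }i,\qquad y=\ell(x,v^T).$$
Multiplying by $\det H_{TT}>0$ or its square turns these into sign conditions on polynomials of degree at most $Cm$ in $(\theta,x,y)$. Including the faces of $\Omega$ and of the boxes, there are at most $C(m2^m+B)$ polynomials. Their set $\Sigma(\theta)$ determines which boxes are met. Apply Fact 2 with $k=n+1$. ∎

Now let $N<n$ and $h=1/q$ for an integer $q\ge2$. Divide $\Omega$ into the closed *cells* $h(j+\Omega)$, where $j\in\{0,\dots,q-1\}^n$.

**A large fiber.** Every model has a fiber that meets at least $cq^{n-N}$ cells. This is clear for $N=0$. For $N\geq 1$, let $\Phi$ apply the Gaussian distribution function to each coordinate, as in Klartag (2017). This map is 1-Lipschitz and sends $\gamma_n$ to Lebesgue measure on $\Omega$. Fact 1 for $\beta\circ\Phi$ gives a fiber $X$ with $\operatorname{vol}(X+hB^n)\ge ch^N$. Each cell meeting $X$ accounts for at most $(3h)^n$ of this volume, which proves the claim.

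**A random target.** Fix a smooth $\varphi$ that equals one on $\Omega$ and is supported in $(-1,2)^n$. For independent uniform signs $\xi_j$, let
$$F(x)=\eta\sum_j\xi_j\varphi(x/h-j),\qquad\eta=\alpha h^s.$$
Derivatives of order $k\le k_s+1$ are bounded by $C\alpha h^{s-k}$. Hence $F\in\mathcal H^s$ for a small constant $\alpha$.

Subdivide each cell into a constant number of subcubes, so that $F$ varies by at most $\eta/4$ on each of them for every choice of signs. Divide $[-2,2]$ into intervals of length at most $\eta/4$. The products of subcubes and intervals form $B\le Cq^{n+s}$ boxes. Call a box with center $(x,y)$ *good* if $|F(x)-y|<\eta$. If $\|F-f\|_\infty\le\eta/4$, then the boxes cover the graph of $f$, and every box meeting it is good.

Fix any family of boxes lying over at least $R$ cells. Choose at least $R/2^n$ of these cells whose indices agree modulo two, and choose one box over each. Condition on the signs of all other cells. At the center of a chosen box, $F$ depends on exactly one remaining sign, with coefficient $\eta$. At most one value of that sign makes the box good. So the whole family is good with probability at most $2^{-R/2^n}$.

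**The union bound.** Apply this to the boxes meeting the graph over a large fiber. By Lemmas 1 and 2, the probability that some $f\in\mathcal K_{N,m}$ has $\|F-f\|_\infty\le\eta/4$ is at most
$$\exp\big(Cm^2(m+\log q)-cq^{n-N}\big).\tag{5}$$
Take $q=\lceil Am^{3/(n-N)}\rceil$. Then $q^{n-N}\ge Am^3$ and $\log q\le\log(2A)+3m$. For a large constant $A$, the bound (5) is less than one. Hence $E_\infty(N,m)\ge\eta/4\ge cm^{-3s/(n-N)}$. ∎

## B PROOF OF THE UPPER BOUND IN THEOREM 1

The *cost* of a model is the number of neurons that vanish somewhere on $\Omega$. It is at least the number of switching neurons.

For $N=0$ we construct *linear-kernel models*, namely Eqn (3) with one block and $\beta\equiv1$. Such a model minimizes $\frac12z^\top(I+W^\top W)z-z^\top W^\top(Ux+b)$ over $z\ge0$. If $\|W\|_2<1$, it has the same equilibrium as the contractive OptEq with weight $((I-W^\top W)/2)^{1/2}$ and input $W^\top(Ux+b)/2$.

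A *circuit of size $m$ over $\beta$* has nodes $v_j=\sigma(L_j(x,v_1,\dots,v_{j-1}))$ for $j\le m$, and output $L_{m+1}(x,v)$. Each $L_j$ is affine, and its coefficients, including the constant term, are continuous functions of $\beta(x)$. The circuit is *plain* if all coefficients are constant.

**Lemma 3.** *Let $1/2<\mu\le1$. Take a Gaussian or linear-kernel model with $\|W\|_2<\mu$, gate map $\beta$ and cost $m_0$. The output of every circuit of size $m$ over $\beta$ is a uniform limit of outputs of models of the same kind, with the same number of patches, $\|W\|_2<\mu$ and cost at most $m_0+m$.*

*Proof.* Call a finite list of functions *reachable at cost $k$* if some sequence of such models of cost at most $k$ has gates converging uniformly to $\beta$, and affine readouts converging uniformly to each entry. At no cost we may append affine combinations of entries, drop entries, and pass to uniform limits of reachable lists.

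Put $g_i=2\beta_i/(4+\beta_i)$. Let $v$ be an affine combination of $x$ and the entries. We claim that $g_i\sigma(v)$ can be appended at cost one, and at no cost if $v>0$ on $\Omega$.

Take a model far along the sequence, and an affine $\ell(x,z)$ that approximates $v$ at its equilibrium. Add a neuron $\zeta$, and add to patch $i$ the residual coordinate
$$\varepsilon\,\ell(x,z)-\zeta/2,\qquad\varepsilon>0.$$
At $\varepsilon=0$, the weight matrix has norm $\max(\|W\|_2,1/2)<\mu$, and the equilibrium is $(z(x),0)$. So as $\varepsilon\to0$, the old neurons and the gates converge uniformly to their previous values. Neurons that were positive on $\Omega$ stay positive for small $\varepsilon$. The new neuron satisfies
$$\zeta=\sigma\big(\tfrac{\beta_i}2(\varepsilon\ell-\zeta/2)\big),\qquad\text{that is,}\qquad\zeta/\varepsilon=g_i\sigma(\ell),$$
where $g_i$ and $\ell$ are evaluated at the new equilibrium. This proves the claim.

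For a large constant $A$, the identity $g_iv=g_i\sigma(v+A)-g_i\sigma(A)$ shows that $g_iv$ can be appended at no cost. By repetition, so can $P(g)g_1v$ for every polynomial $P$. The map $\beta\mapsto g$ is injective, and $g_1>0$ on the compact set $\beta(\Omega)$. By the Stone–Weierstrass theorem, $a(\beta)v$ can therefore be appended at no cost for every continuous $a$. In particular, $\sigma(v)=g_1^{-1}\cdot g_1\sigma(v)$ costs one. Induction over the nodes finishes the proof. ∎

The next lemma combines bit extraction (Bartlett et al., 1998) with the multiscale and median constructions of Lu et al. (2021) and Siegel (2023). We include a proof because we count nodes.

**Lemma 4.** *For $1\le k\le n$, $F\in\mathcal H^s(\mathbb R^k)$ and $J\ge1$, a plain circuit of size at most $C2^{kJ/3}$ approximates $F$ on $[0,1]^k$ within $C2^{-Js}$.*

*Proof.* **Digits.** Let $\chi(t)=\sigma(1+t/\delta)-\sigma(t/\delta)$. The recursion
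$$d_l=\chi(2w_{l-1}-1),\qquad w_l=2w_{l-1}-d_l\tag{6}$$
extracts the binary digits of $w_0\in[0,1)$ with two nodes per digit, provided no $2w_{l-1}-1$ lies in $(-\delta,0)$. Let $D$ be the set of points of $[0,1]^k$ whose coordinates all have distance at least $\delta$ from $2^{-J}\mathbb Z$. On $D$, a circuit of size $2kJ$ thus computes, for every level $l\le J$, the digits of the enclosing dyadic cube $Q_l$ and the local coordinates $w_l\in[0,1]^k$ in it.

**Tables.** Every Boolean function of $3\nu$ bits has a circuit of size $7M$, where $M=2^\nu$. Write its values as $B_{ijl}$ with $i,j,l\in\{1,\dots,M\}$. The indicators $e_i,e'_j,e''_l$ of the three groups of bits each take one node, $\sigma(1-\text{Hamming distance})$. Put $T_{ij}=\sum_l2^{-l}B_{ijl}$. The sum $\sum_j\sigma(\sum_iT_{ij}e_i+e'_j-1)$ selects the correct $T_{ij}$. Eqn (6) with $2^{-M}$ in place of $\delta$ recovers its digits $d_l$. The answer is $\sum_l\sigma(d_l+e''_l-1)$.

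**Scales.** For a dyadic cube $Q$ of level $l$, let $T_Q$ be the Taylor polynomial of $F$ of degree $k_s$ at its lower corner. Let $Q'$ be the parent of $Q$, with $P_{Q'}=0$ at level zero. In the local coordinates $w$ of $Q$, define
$$P_Q=P_{Q'}+2^{-ls}\sum_{|\kappa|\le k_s}a_{Q,\kappa}w^\kappa,$$
where the integers $a_{Q,\kappa}$ are the rounded coefficients of $2^{ls}(T_Q-P_{Q'})$. Then $|P_Q-T_Q|$ and $|F-P_Q|$ are at most $C2^{-ls}$ on $Q$. Applying the latter bound to the parent gives $|T_Q-P_{Q'}|\le C2^{-ls}$ on $Q$. By equivalence of norms on polynomials, $|a_{Q,\kappa}|\le C$.

Each $a_{Q_l,\kappa}$ is therefore a signed sum of boundedly many Boolean functions of $kl$ bits, which take $C2^{kl/3}$ nodes. A product on $[0,1]^2$ can be approximated within $\varepsilon$ by $O(\log(1/\varepsilon))$ nodes (Yarotsky, 2017, Proposition 3). So $CJ$ nodes approximate each $w_l^\kappa$ within $2^{-Js}$, with values clipped to $[0,1]$. The product of a bit $d$ and $y\in[0,1]$ is $\sigma(d+y-1)$. Summing over the levels, we approximate $P_{Q_J}$, and hence $F$, within $C2^{-Js}$ on $D$. The size is $C(2^{kJ/3}+J^2)\le C2^{kJ/3}$.

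**Medians.** Take $\delta=2^{-J}/(8k+4)$. For $x\in[0,1]^k$, put $x^{(j)}=x/2+4j\delta\mathbf 1$ for $j=0,\dots,2k$. Each coordinate comes within $\delta$ of $2^{-J}\mathbb Z$ for at most one $j$. So at least $k+1$ of these points lie in $D$. Apply the construction above to $w\mapsto F(2w-8j\delta\mathbf 1)$, which lies in $2^s\mathcal H^s$, and evaluate it at $x^{(j)}$. At least $k+1$ of the $2k+1$ outputs are within $C2^{-Js}$ of $F(x)$, and hence so is their median. Sorting takes $O(k^2)$ further nodes. ∎

**Proof of the upper bound.** For $N=0$, apply Lemmas 4 and 3, starting from the empty model.

For $N\ge1$, start from the model with no neurons and residuals $r_i=1+x_i$ for $i\le\min(N,n)$. Any further patches are zero. Every continuous function of these coordinates is a continuous function of $\beta$. If $N\ge n$, every $F\in C(\Omega)$ is thus a circuit of size zero over $\beta$, and Lemma 3 gives density.

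If $1\le N<n$, write $x=(u,x')$ with $u\in[0,1]^N$, and put $k=n-N$. Let $\{\phi_j\}$ be the partition of unity by tensor-product hat functions on a grid $\{u_j\}$. Choose the grid so fine that $|F(u,x')-F(u_j,x')|\le2^{-Js}$ on the support of $\phi_j$. Lemma 4 gives circuits $R_{\theta_j}(x')$ of a common size that approximate $F(u_j,\cdot)$, where $\theta_j$ lists the coefficients.

Color the grid indices by their residues modulo three. Hats of one color $\kappa$ have disjoint closed supports. By Tietze's theorem, some continuous $\theta_\kappa(u)$ equals $\theta_j$ on the support of each $\phi_j$ of that color. Then
$$\sum_\kappa\Big(\sum_{j\text{ of color }\kappa}\phi_j(u)\Big)R_{\theta_\kappa(u)}(x')=\sum_j\phi_j(u)R_{\theta_j}(x').$$
The left side is a circuit over $\beta$ of size at most $3^NC2^{kJ/3}$. The right side is within $C2^{-Js}$ of $F$. Apply Lemma 3 with the largest $J$ for which this size bound is at most $m$. If there is no such $J$, use $f=0$. ∎

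## C PROOF OF THEOREM 2

It suffices to prove the lower bounds for $p=1$.

### C.1 OptEqs

The upper bound follows from Theorem 1. The lower bound is a VC argument, as in Siegel (2023). With $m\geq 1$ and the notation of Appendix A, take
$$F(x)=\eta\sum_j\xi_j\varphi\big(4(x/h-j)-\mathbf 1\big),$$
decreasing $\alpha$ so that $F\in\mathcal H^s$. Then $F(h(j+u))=\eta\xi_j$ for $u\in[1/4,1/2]^n$.

If $\|F-f\|_1<4^{-n-1}\eta$, then for some such $u$ the sign of $f(h(j+u))$ equals $\xi_j$ for at least three quarters of the $j$. Use Lemma 1, the polynomials from Lemma 2 with $y=0$, and Fact 2 with $k=0$ and parameters $(\theta,u)$. They show that there are at most $\exp(Cm^2(m+\log q))$ possible sign vectors. By Hoeffding's inequality, each agrees this well with $\xi$ with probability at most $e^{-q^n/8}$. We obtain the bound (5) with $N=0$ and conclude as before. ∎

### C.2 Upper Bound for One Kernel

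We first load the output of a computation into the gate.

**Lemma 5.** *Let $g$ be the output of a linear-kernel model with $\|W\|_2<0.6$. For small $\varepsilon>0$ there are contractive one-patch models of no greater cost whose equilibrium residuals satisfy $2e\,\varepsilon^{-3}(1-\|r\|^2)\to g$ uniformly as $\varepsilon\to0$.*

*Proof.* Multiply $W$ and $y=Ux+b$ by $\sqrt e$. Then $\|W\|_2<1$, and the given equilibrium solves $z^\circ=\sigma(e^{-1}W^\top(y-Wz^\circ))$. Add a neuron $\zeta$, write $\omega=\zeta-1/(2e)$, and use one patch with residual
$$r=\Big(\varepsilon^2y-Wz,\quad 1-\tfrac\omega2,\quad\varepsilon^3\ell-\tfrac\omega2\Big),\qquad\ell=w_c^\top z/\varepsilon^2+b_c.$$
The norm of the weight matrix tends to $\max(\|W\|_2,1/\sqrt2)<1$. The fixed point map moves the point $z=0,\ \omega=0$ by $O(\varepsilon^2)$. Hence the equilibrium has $z,\omega=O(\varepsilon^2)$ and $\ell=O(1)$, uniformly in $x$. It follows that
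$$\|r\|^2=1-\omega+O(\varepsilon^4),\qquad\beta=e^{-1}(1+\omega)+O(\varepsilon^4).$$
The new neuron is positive. Its equation $\zeta=\frac\beta2(1-\omega+\varepsilon^3\ell)$ gives $\omega=\varepsilon^3\ell/(2e)+O(\varepsilon^4)$.

The vector $\tilde z=z/\varepsilon^2$ satisfies $\tilde z=\sigma(e^{-1}W^\top(y-W\tilde z)+O(\varepsilon))$. By contraction, $\tilde z\to z^\circ$ uniformly. So $\ell\to g$, and positive neurons stay positive. ∎

Let $J=\lfloor m/(2n)\rfloor$. The set $D$ in Lemma 4, with $k=n$ and small $\delta$, is a disjoint union of $2^{nJ}$ closed cubes. By Eqn (6), a plain circuit of size $2nJ$ gives these cubes distinct integer labels. Lemma 3 with $\mu=0.6$, followed by Lemma 5, yields a contractive one-patch model of cost at most $m$ whose gate maps the cubes to disjoint compact sets.

By Tietze's theorem, there is a continuous $a$ with $|a|\le1$ such that, on each cube, $a(\beta(x))$ equals the value of $F$ at its center. Lemma 3 approximates $a(\beta)$ uniformly at no further cost. Also
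$$\|F-a(\beta)\|_p\le C2^{-J\min(s,1)}+2\operatorname{vol}(\Omega\setminus D)^{1/p}.$$
Letting $\delta\to0$ gives $E_p(1,m)\le C2^{-cm}$. ∎

### C.3 Lower Bound for One Kernel

Let $F_0=x_1^3+x_2^4$. A *conic* is the zero set in a plane of a nonzero polynomial of degree at most two.

**Lemma 6.** *For every conic $E\subset\mathbb R^2$, every affine $\ell$ and $0<\varepsilon\le1$, the set $Z=\{x\in E\cap[0,1]^2:|F_0-\ell|\le\varepsilon\}$ has length at most $C\varepsilon^c$.*

*Proof.* Let $\Lambda(\varepsilon)$ be the supremum of the lengths of intervals contained in a coordinate projection of such a set. The sets $Z$ form a semialgebraic family, so they have boundedly many components. Each component is part of a conic inside a square of side $\Lambda(\varepsilon)$. Hence $Z$ has length at most $C\Lambda(\varepsilon)$. By the Tarski–Seidenberg theorem, $\Lambda$ is semialgebraic. If it tends to zero, its Puiseux expansion gives $\Lambda(\varepsilon)\le C\varepsilon^c$.

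Suppose it does not tend to zero. Take sets $Z_i$ with $\varepsilon_i\to0$ whose projections contain intervals of a fixed length. Their lifts $\{(x,\ell_i(x)):x\in Z_i\}$ are uniformly bounded compact subsets of plane conics in $\mathbb R^3$. On each plane, choose orthonormal coordinates centered at a point of the lift, and normalize the polynomial of the conic. Along a subsequence, the coordinate frames, the polynomials and the lifts converge. The Hausdorff limit of the lifts is an infinite set lying in both a plane conic and the graph of $F_0$.

However, every plane section of this graph is an irreducible curve of degree at least three. A vertical section is the graph of a univariate polynomial of degree three or four. Any other section is affinely equivalent to $\{F_0-\ell=0\}$. The polynomial $F_0-\ell$ is irreducible, because its leading form for the weights $(4,3)$ is the irreducible polynomial $x_1^3+x_2^4$. This contradicts Bézout's theorem. ∎

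At each input, $f\in\mathcal K_{1,m}$ agrees with one of at most $2^m$ contractive one-patch models with identity activation. These are obtained by keeping the always-on neurons and a subset of the switching neurons. We show that the output $\tilde f$ of any such model satisfies
$$\operatorname{vol}\{x\in\Omega:|F_0-\tilde f|\le\varepsilon\}\le C\varepsilon^c.\tag{7}$$

By Fubini's theorem we may fix $x_3,\dots,x_n$ and write the input as $y=Vx+y_0$ with $x\in\mathbb R^2$. If $V=0$, then $\tilde f$ is constant, and Lemma 6 applied to horizontal lines gives Eqn (7). Assume $V\ne0$. For $t\geq 0$ put
$$A_t=(I+e^{-t}WW^\top)^{-1},\qquad P_t(x)=\|A_ty\|^2-t,$$
so that $I/2\preceq A_t\preceq I$.

Equilibria correspond to the zeros of $t\mapsto P_t(x)$, through $z=e^{-t}W^\top A_ty$. Thus there is a unique zero $t(x)$, and $P_t(x)\le0$ for $t\ge t(x)$. The level sets of $t(\cdot)$ are the conics $\{P_t=0\}$, and $\tilde f$ is affine on each. At a zero, diagonalizing $WW^\top$ gives
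$$0\le\partial_t\|A_ty\|^2\le2te^{-t}\le2/e.$$
So $t(\cdot)$ is smooth, and $\|\nabla P_t\|\le\|\nabla t\|\le4\|\nabla P_t\|$ on the level set $t$.

Let $M_t>0$ be the maximum of $\|\nabla P_t\|$ on $[-1,2]^2$. For $0<\delta\le1/2$, call $x\in[0,1]^2$ *regular* if $\|\nabla P_t(x)\|\ge\delta M_t$ at $t=t(x)$.

**Irregular points.** Since $M_t\le\|\nabla P_t(x)\|+C\|V\|_2^2$, an irregular point has $\|\nabla P_t(x)\|\le C\delta\|V\|_2^2$. Take two irregular points on a line parallel to a top right singular vector of $V$, with $t(x)\le t(x')=t'$. Expanding at $x'$ gives
$$0\ge P_{t'}(x)\ge\|V\|_2^2\big(\tfrac14\|x-x'\|^2-C\delta\|x-x'\|\big).$$
So $\|x-x'\|\le C\delta$, and the irregular points have area at most $C\delta$.

**Regular points.** Let $R$ be the set of levels containing a regular point. The Hessian of $P_t$ has norm at most $2M_t$, so $\nabla P_t$ does not vanish within distance $\delta/4$ of that point. The level curve must leave this disc, since a closed curve inside it would enclose a critical point. It therefore has length at least $\delta/4$ in $[-1,2]^2$. The coarea formula on this square gives
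$$9\ge\int_R\frac{\delta}{16M_t}\,dt.$$
By the coarea formula and Lemma 6, the regular points with $|F_0-\tilde f|\le\varepsilon$ have area at most
$$\int_R\frac{C\varepsilon^c}{\delta M_t}\,dt\le C\varepsilon^c\delta^{-2}.$$
Choosing $\delta=\varepsilon^{c/3}/2$ proves Eqn (7), with a smaller exponent.

Summing over the $2^m$ models gives $\operatorname{vol}\{|F_0-f|\le\varepsilon\}\le C2^m\varepsilon^c$. For $\varepsilon=2^{-C'(m+1)}$ with a large constant $C'$, this is at most $1/2$. Hence $\|F_0-f\|_1\ge\varepsilon/2$. A fixed multiple of $F_0$ agrees on $\Omega$ with a member of $\mathcal H^s$, which completes the proof. ∎

## D PROOF OF THEOREM 3

We use widely separated singular values, a device that Ray & Ren (2012) used to create modes in Gaussian mixtures.

Fix $0<\rho\le1/2$ and points $p_1,\dots,p_J\in\Omega$ whose $\rho$-balls cover $\Omega$. Put $p'_j=jp_j-(j-1)p_{j-1}$, with $p'_1=p_1$. For a parameter $a>0$,
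$$Q_j(x):=\sum_{i\le j}\big(na^2+\|x-p'_i\|^2\big)=j\|x-p_j\|^2+A_j,$$
where $A_j-jna^2$ depends on neither $x$ nor $a$. Put $\tau_0=0$ and $\tau_j=A_j+2j\rho^2$. Choose $a$ so large that $A_j\ge\tau_{j-1}+3$ for all $j$, and that all the forms $a\pm(x_l-p'_{jl})$ are positive on $\Omega$.

Let $K$ be large. Each neuron has its own residual $y-wz$, with $y,w>0$:

- Group $j$, for $j\le J$, has $2n$ neurons with $y=\sqrt{K/2}\,(a\pm(x_l-p'_{jl}))$ and $w^2=e^{K\tau_{j-1}}$.
- Readout neuron $j$, for $j<J$, has $y=1$ and $w^2=e^{K(\tau_j+1)}$. Call its residual $u_j$.

The inputs of the first $j$ groups have squared norm $KQ_j(x)$. The output is
$$f=F(p_1)+\sum_{j<J}\big(F(p_{j+1})-F(p_j)\big)u_j,$$
which is affine in $z$. All asymptotics below are for $K\to\infty$ and are uniform in $x$ and in the minimizer.

Global minimizers exist by coercivity, and they satisfy Eqn (3). Write the gate of one of them as $\beta=e^{-K\tau}$. Each neuron equals $\beta wy/(1+\beta w^2)>0$ and has residual $y/(1+\beta w^2)$. Since $K\tau=\|r\|^2$, we get
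$$\tau\ge\frac{Q_j(x)}{(1+e^{K(\tau_{j-1}-\tau)})^2}\quad\text{for every }j.\tag{8}$$
In particular, $\tau\ge A_1/4>\rho^2$.

To bound $\tau$ from above, choose $i$ with $\|x-p_i\|\le\rho$, so that $Q_i(x)\le\tau_i-\rho^2$. Set $z=y/w$ in the groups after $i$, and $z=0$ elsewhere. For large $K$, this competitor has
$$2G\le O(K)e^{-K\tau_i}-e^{-K(\tau_i-\rho^2)-J}\le-e^{-K\tau_i}.$$
The minimizer has $2G\ge-e^{-K\tau}$. Therefore $\tau\le\tau_i\le\tau_J$.

So some $j\le J$ satisfies $\tau_{j-1}+\rho^2<\tau\le\tau_j+\rho^2$. For this $j$, Eqn (8) gives $\tau\ge Q_j(x)-o(1)$. For large $K$ it follows that
$$\|x-p_j\|\le2\rho\qquad\text{and}\qquad\tau_{j-1}+2\le\tau\le\tau_j+\tfrac14.$$
Hence $u_l=(1+e^{K(\tau_l+1-\tau)})^{-1}$ tends to one for $l<j$ and to zero for $l\ge j$. The output is therefore $F(p_j)+o(1)$. By uniform continuity of $F$, taking $\rho$ small and then $K$ large finishes the proof. ∎
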